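# Total positivity of multivariate gamma distributions and complete monotonicity of spanning-tree polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a nonsingular multivariate gamma distribution of shape $\alpha=1/2$, infinite divisibility is known to be equivalent to multivariate total positivity of order 2 ($\mathrm{MTP}_2$). This equivalence is extended here to every real $\alpha\ge 1/2$ when the graph of the inverse covariance matrix is series-parallel. The proof yields the second Griffiths inequality for pairs of edges in the $O(N)$ spin model on such graphs, for every $N$. For $0<\alpha\le1$, it is then shown that the infinitely divisible gamma laws on the subdivisions of a connected graph $G$ are all $\mathrm{MTP}_2$ if and only if $T_G^{-\alpha}$ is completely monotone, where $T_G$ is the spanning-tree polynomial of $G$. Within this range, infinite divisibility therefore implies $\mathrm{MTP}_2$ in every dimension exactly when $\alpha\in\{1/2,1\}$. For $\alpha>1$, the case of graphs that are not series-parallel is left open.

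## 1 Introduction

Given a real $\alpha>0$ and a $d\times d$ positive definite matrix $\Sigma$, a random vector $\boldsymbol X=(X_1,\dots,X_d)$ has the multivariate gamma distribution $\Gamma(\alpha,\Sigma)$ of Krishnamoorthy and Parthasarathy [13] if, for every nonnegative matrix $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_d)$,

$$
\mathrm E\exp(-\theta_1X_1-\dots-\theta_dX_d)=\det(I+\Sigma\Theta)^{-\alpha}. \tag{1}
$$

When $N=2\alpha$ is an integer, $2\boldsymbol X$ is a vector of correlated chi-square statistics with $N$ degrees of freedom. Other values of $\alpha$ need not be admissible; see Royen [16].

Two classical theorems single out the same matrices, namely those whose inverse has nonpositive off-diagonal entries after a change of signs. Griffiths [9] and Bapat [3] proved that these are the matrices for which the law is infinitely divisible, so that every $\alpha>0$ is admissible. Karlin and Rinott [12] proved that they are the matrices for which $\Gamma(1/2,\Sigma)$ is multivariate totally positive of order 2, or $\mathrm{MTP}_2$.

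At the end of their work on the Gaussian product inequality, Genest and Ouimet [7] suggested that the $\mathrm{MTP}_2$ property of gamma laws should be tied to the range of admissible parameters and to complete monotonicity, as studied by Scott and Sokal [18]. The product inequality has since been proved by Ouimet and Greaves [14]. The $\mathrm{MTP}_2$ property is much stronger. It is preserved by conditioning, and it validates the Simes inequality used in multiple testing [17].

Little is known about this property when $\alpha\ne1/2$. For $\alpha=1$, it follows from infinite divisibility by an inequality of Ginibre [8], as used recently by Sra [19]. When $\Sigma^{-1}$ is supported on a tree, it can be read off the product form of the density [15]. For integers $N=2\alpha\ge3$, the question leads to the second Griffiths inequality for the $O(N)$ spin model, a long-standing problem in statistical mechanics. Sylvester [20] found an obstruction to extending Ginibre's method to $N\ge3$, Herbst [10] treated non-interacting spins, and Abdesselam [1] proved asymptotic versions.

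This paper establishes two results. Proposition 2 states that $\mathrm{MTP}_2$ and infinite divisibility are equivalent for every real $\alpha\ge1/2$, provided that the graph of $\Sigma^{-1}$ is series-parallel. Proposition 3 turns the suggestion of Genest and Ouimet into an exact statement for $0<\alpha\le1$. In that range, the infinitely divisible laws on the subdivisions of a connected graph $G$ are all $\mathrm{MTP}_2$ precisely when $T_G^{-\alpha}$ is completely monotone. This gives an infinitely divisible gamma law that is not $\mathrm{MTP}_2$ for each $\alpha\in(0,1/2)\cup(1/2,1)$.

Section 2 sets out the conditions to be compared and a formula for the density. The two results are proved in Sections 3 and 4. Section 5 describes some consequences and the case that remains open. An asymptotic expansion needed in Section 4 is derived in the Appendix.

## 2 Background

Write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

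**Definition 1.** A nonnegative function $f$ on a product of intervals is $\mathrm{MTP}_2$ if $f(\boldsymbol x\vee\boldsymbol y)f(\boldsymbol x\wedge\boldsymbol y)\ge f(\boldsymbol x)f(\boldsymbol y)$ for all $\boldsymbol x,\boldsymbol y$.

For a smooth positive function, this amounts to $\partial^2\ln f/\partial x_i\partial x_j\ge0$ for all $i\ne j$; see [11].

Write $\Sigma^{-1}=\mathrm{diag}(b_1,\dots,b_d)-A$, where $A=(a_{ij})$ has zero diagonal. The *concentration graph* of $\Sigma$ has an edge $ij$ whenever $a_{ij}\neq0$. The first two conditions concern $\Sigma$.

**(I)** The law $\Gamma(\alpha,\Sigma)$ exists, and its continuous density is $\mathrm{MTP}_2$ on $(0,\infty)^d$.

**(II)** For some diagonal matrix $D$ with diagonal entries $\pm1$, all entries of $DAD$ are nonnegative.

Condition (II) is the criterion for infinite divisibility. Since (1) is unchanged when $\Sigma$ is replaced by $D\Sigma D$, one may take $A$ to be nonnegative whenever (II) holds.

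All graphs are finite and simple. A *subdivision* of a graph is obtained by replacing edges with paths. A graph is *series-parallel* if it contains no subdivision of the complete graph $K_4$. For a connected graph $G$, let $T_G(\boldsymbol y)$ be the sum of $\prod_{e\in T}y_e$ over the spanning trees $T$ of $G$. The next two conditions concern $G$.

**(III)** Condition (I) holds for every $\Sigma$ that satisfies (II) and whose concentration graph is a subdivision of $G$.

**(IV)** The function $T_G^{-\alpha}$ is completely monotone on the positive orthant, that is, its partial derivatives of each order $n$, multiplied by $(-1)^n$, are nonnegative.

The following statement collects Corollary 1.5 and Theorems 1.1′ and 7.10 of Scott and Sokal [18].

**Proposition 1.** *Let $G$ be connected. For $\alpha\in(0,1/2)$, Condition (IV) holds if and only if $G$ is a tree. For $\alpha\in(1/2,1)$, it holds if and only if $G$ is series-parallel. For $\alpha\in\{1/2,1\}$, it always holds.*

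**The density.** For a symmetric matrix $J$ with zero diagonal, put

$$
\det(I-\Theta J/2)^{-\alpha}=\sum_{\boldsymbol n\in\mathbb N_0^d}c_{\boldsymbol n}(J)\,\boldsymbol\theta^{\boldsymbol n},\qquad
Z(J)=\sum_{\boldsymbol n\in\mathbb N_0^d}\frac{c_{\boldsymbol n}(J)}{(\alpha)_{n_1}\cdots(\alpha)_{n_d}},
$$

where $(\alpha)_n$ is the rising factorial. The first series equals $\exp[\alpha\sum_{k\ge1}\mathrm{tr}\{(\Theta J/2)^k\}/k]$. Hence the Taylor coefficients of $Z$ are nonnegative and are rational functions of $\alpha$. By Cauchy's estimates, $Z$ is entire in $J$ and continuous in $\alpha$.

Expand (1) in powers of the $1/(b_i+\theta_i)$ for large $\theta_1,\dots,\theta_d$, and invert term by term. This shows that $\Gamma(\alpha,\Sigma)$, when it exists, has density

$$
(\det\Sigma)^{-\alpha}\,z(\boldsymbol x)\prod_{i=1}^d\frac{x_i^{\alpha-1}e^{-b_ix_i}}{\Gamma(\alpha)},\qquad\text{where } z(\boldsymbol x)=Z(J),\quad J_{ij}=2a_{ij}\sqrt{x_ix_j}. \tag{2}
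$$

The function $z$ is entire. By continuity, the density is $\mathrm{MTP}_2$ if and only if $z$ is $\mathrm{MTP}_2$ on $[0,\infty)^d$.

For an edge $e=ij$, write $J_e=J_{ij}=J_{ji}$ and $\partial_e=\partial/\partial J_e$. For $i\neq j$, the chain rule gives

$$
4x_ix_j\,\frac{\partial^2\ln z}{\partial x_i\partial x_j}=J_{ij}\,\partial_{ij}\ln Z+\sum_{e\ni i}\sum_{e'\ni j}J_eJ_{e'}\,\partial_e\partial_{e'}\ln Z .
$$

Thus (II) implies (I) as soon as

$$
\partial_e\partial_{e'}\ln Z(J)\ge0 \tag{3}
$$

for all edges $e,e'$ of the concentration graph and all nonnegative $J$ supported on it.

When $N=2\alpha$ is an integer, $X_i$ is half the squared length of a Gaussian vector in $\mathbb R^N$. Polar coordinates then give

$$
Z(J)=\mathrm E\exp\Big(\sum_{i<j}J_{ij}\,\sigma_i\cdot\sigma_j\Big), \tag{4}
$$

where the spins $\sigma_1,\dots,\sigma_d$ are independent and uniform on the unit sphere of $\mathbb R^N$. Inequality (3) says that any two edge energies $\sigma_i\cdot\sigma_j$ are nonnegatively correlated in the $O(N)$ model. This is the second Griffiths inequality for pairs of edges. It holds on every graph when $N\in\{1,2\}$; see [8].

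Identities obtained from (4) will be extended by the following *rationality principle*. If two power series in $J$ have coefficients that are rational in $\alpha$, and they agree for all integers $2\alpha\ge3$, then they agree wherever their coefficients are defined.

**Gegenbauer polynomials.** Throughout, set $\beta=\alpha-1/2$, $\lambda=\alpha-1$ and $w(s)=s(1-s)$. For $\alpha>0$, define $\omega_k$ and $\varphi_k$ by

$$
\sum_{k\ge0}\omega_kr^k=(1+r)(1-r)^{1-2\alpha},\qquad
\varphi_k(r)=\sum_{j\ge0}\frac{(r/2)^{k+2j}}{j!\,(\alpha)_{k+j}}.
$$

For $r>0$, one has $\varphi_k(r)=\Gamma(\alpha)(2/r)^\lambda I_{k+\lambda}(r)$, where $I_\nu$ is the modified Bessel function.

For $\alpha>1/2$, let $\mu$ be the $\mathrm{Beta}(\beta,\beta)$ law on $[0,1]$. Let $P_0,P_1,\dots$ be its orthogonal polynomials, normalized by $P_k(1)=1$, and write $\hat f(k)=\int fP_k\,d\mu$. The following facts are classical [2]:

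$$
P_k(1-s)=(-1)^kP_k(s),\qquad \int P_k^2\,d\mu=\frac1{\omega_k},\qquad (w^\beta P_k')'=-k(k+2\lambda)\,w^{\beta-1}P_k, \tag{5}
$$

$$
(2s-1)P_k=p_kP_{k+1}+q_kP_{k-1},\qquad \omega_kp_k=\omega_{k+1}q_{k+1}. \tag{6}
$$

Here $q_0=0$, $q_k=k/(2k+2\lambda)$ for $k\ge1$, and $p_k=1-q_k$. All these numbers lie in $[0,1]$. Moreover, $|P_k|\le1$ on $[0,1]$, and $f(s)=e^{r(2s-1)}$ satisfies $\hat f(k)=\varphi_k(r)$.

For an integer $N=2\alpha\ge2$, the Funk–Hecke formula states that the kernel $f\{(1+\sigma\cdot\sigma')/2\}$ acts as multiplication by $\hat f(k)$ on the spherical harmonics of degree $k$. These form a space of dimension $\omega_k$. By (4) and the rationality principle, one then has, for all $\alpha>0$,

$$
Z(J)=\prod_e\varphi_0(J_e)\ \text{ on a forest},\qquad Z(J)=\sum_{k\ge0}\omega_k\prod_e\varphi_k(J_e)\ \text{ on a cycle}. \tag{7}
$$

## 3 Conditions (I) and (II) on series-parallel graphs

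The first result extends the criterion of Karlin and Rinott to all real shapes $\alpha\ge1/2$ on series-parallel graphs.

**Proposition 2.**

*(a) For every $\alpha>0$, Condition (I) implies Condition (II).*

*(b) Let $\alpha\ge1/2$ and let $G$ be series-parallel. Then (3) holds for all edges $e,e'$ of $G$ and all nonnegative $J$ supported on $G$.*

*Consequently, (I) and (II) are equivalent when $\alpha\ge1/2$ and the concentration graph is series-parallel.*

Part (b) rests on two lemmas, in which $\alpha>1/2$. For polynomials $f$ and $g$, define

$$
f*g=\sum_k\omega_k\hat f(k)\hat g(k)P_k .
$$

Networks joined in parallel will correspond to products, and networks joined in series to this convolution. Let $\mathcal A$ be the space of power series $f=\sum f_ns^n$ with $\|f\|=\sum|f_n|<\infty$. Let $\mathcal U$ be the set of $f\in\mathcal A$ for which the sequence $f(0),f'(0),f''(0),\dots$ is strictly positive and log-concave. Members of $\mathcal U$ are entire, and their derivatives belong to $\mathcal U$.

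**Lemma 1.** *The convolution extends to $\mathcal A$, with $\|f*g\|\le\|f\|\,\|g\|$. If $f,g\in\mathcal U$, then $fg$ and $f*g$ belong to $\mathcal U$.*

*Proof.* The first step is to show that, for polynomials $f,g$ and every $j\ge0$,

$$
(f*g)^{(j)}(0)=\frac1{(\beta)_j}\int_0^1f^{(j)}(u)\,g^{(j)}(1-u)\,w(u)^j\,\mu(du). \tag{8}
$$

For $j=0$, this is Parseval's identity, because $P_k(0)=(-1)^k$. Let $c=\int w\,d\mu$, and let $*_+$ denote the convolution associated with the $\mathrm{Beta}(\beta+1,\beta+1)$ law $w\mu/c$. By (5), the polynomials $P_k'$, $k\ge1$, are orthogonal for this law, and

$$
P_k'(1)=\frac{k(k+2\lambda)}{\beta},\qquad \int(P_k')^2w\,d\mu=\frac{k(k+2\lambda)}{\omega_k}.
$$

Hence $P_k'*_+P_k'=\beta P_k'/(c\,\omega_k)$, whereas $P_k*P_k=P_k/\omega_k$. By bilinearity, $(f*g)'=(c/\beta)\,f'*_+g'$, and (8) follows by induction.

By (8), the polynomial $s^m*s^n$ has nonnegative coefficients. Its norm is therefore its value at $1$, which is $\int u^{m+n}\mu(du)\le1$. This gives the extension to $\mathcal A$. Formula (8) remains valid on $\mathcal U$ by monotone convergence.

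Now let $f,g\in\mathcal U$. That $fg\in\mathcal U$ is Walkup's theorem [21], according to which the binomial convolution of two positive log-concave sequences is log-concave.

To treat $h=f*g$, observe that for every $F\in\mathcal U$ and on $(0,\infty)$,

$$
F'(u)/F(u)\ \text{ is non-increasing},\qquad uF'(u)/F(u)\ \text{ is non-decreasing}. \tag{9}
$$

Indeed, the law on $\mathbb N_0$ with weights proportional to $F^{(n)}(0)u^n/n!$ increases stochastically with $u$. The two functions in (9) are the means, under this law, of $F^{(n+1)}(0)/F^{(n)}(0)$ and of $n$.

Fix $j\ge1$ and set $\gamma=\beta+j-1>0$. Let $U$ have density $\pi$ proportional to $f^{(j)}(u)g^{(j)}(1-u)w(u)^\gamma$ on $(0,1)$, and put

$$
Y(u)=w(u)\,\frac{f^{(j)}(u)\,g^{(j)}(1-u)}{f^{(j-1)}(u)\,g^{(j-1)}(1-u)}.
$$

The first half of (9) gives $f^{(j+1)}/f^{(j)}\le f^{(j)}/f^{(j-1)}$, and likewise for $g$. It then follows from (8) that

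$$
\frac{h^{(j-1)}(0)\,h^{(j+1)}(0)}{h^{(j)}(0)^2}\le\frac{\gamma}{\gamma+1}\,\mathrm E\{Y(U)\}\,\mathrm E\{1/Y(U)\}. \tag{10}
$$

Again by (9), $Y(u)/u$ is non-increasing and $Y(u)/(1-u)$ is non-decreasing. For $u>v$, one thus has

$$
\frac{1-u}{1-v}\le\frac{Y(u)}{Y(v)}\le\frac uv .
$$

The function $\psi(r)=r+1/r-2$ is convex, nonnegative and invariant under $r\mapsto1/r$. Hence, for all $u,v\in(0,1)$,

$$
\psi\{Y(u)/Y(v)\}\le\psi(u/v)+\psi\{(1-u)/(1-v)\}.
$$

Integrating with respect to $\pi(u)\pi(v)\,du\,dv$ yields

$$
\mathrm E\{Y(U)\}\,\mathrm E\{1/Y(U)\}-1\le\mathrm{cov}\Big(U,\frac1{1-U}-\frac1U\Big). \tag{11}
$$

Since $\pi$ vanishes at $0$ and $1$, integration by parts gives $\mathrm{cov}\{U,-\pi'(U)/\pi(U)\}=1$. By (9), the function $-\pi'/\pi$ is the sum of $\gamma\{1/(1-u)-1/u\}$ and a non-decreasing function. The latter has nonnegative covariance with $U$, so the right-hand side of (11) is at most $1/\gamma$. The ratio in (10) is therefore at most $1$, and $h\in\mathcal U$. $\square$

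Let $\mathcal C$ be the cone of continuous antisymmetric functions $W$ on $[0,1]^2$ such that

$$
\hat W(k,l)=\iint W(s,t)P_k(s)P_l(t)\,\mu(ds)\,\mu(dt)\ge0\qquad\text{whenever }k>l .
$$

**Lemma 2.** *If $W\in\mathcal C$ and $h\in\mathcal U$, then $h(s)h(t)W(s,t)$ belongs to $\mathcal C$.*

*Proof.* The Taylor coefficients $h_n=h^{(n)}(0)/n!$ form a log-concave sequence. Put $h_{-1}=0$ and $H_m(s,t)=\sum_{i=0}^ms^it^{m-i}$. By telescoping,

$$
h(s)h(t)=\sum_{m\ge n\ge0}(h_mh_n-h_{m+1}h_{n-1})\,(st)^nH_{m-n}(s,t).
$$

The coefficients are nonnegative, and the series converges uniformly on $[0,1]^2$. It thus suffices to show that multiplication by $st$ and by each $H_m$ preserves $\mathcal C$.

By (6), multiplication by $s$ acts on the sequence $\hat f$ through the tridiagonal matrix $B$ with entries

$$
B_{k,k-1}=q_k/2,\qquad B_{kk}=1/2,\qquad B_{k,k+1}=p_k/2 .
$$

As $\hat W$ is antisymmetric, multiplication by $st$ acts on the numbers $\hat W(k,l)$, $k>l$, through the $2\times2$ minors of $B$. In a nonnegative tridiagonal matrix, only a consecutive principal minor of order two can be negative. Here these minors equal $(1-p_kq_{k+1})/4\ge0$.

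Likewise, multiplication by $H_m$ acts through the coefficients of $r^m$ in the $2\times2$ minors of the formal series $R=\sum_nr^nB^n$. These coefficients are nonnegative by a special case of an identity of Fomin [6], which can be checked as follows.

The entry $R_{ik}$ is the total weight of the walks from $i$ to $k$ with steps in $\{-1,0,1\}$. Let $R^{(v)}$ count only the walks that avoid $v$, and fix $i<j$ and $k<l$. If $i\le k$, every walk from $i$ to $l$ visits $k$. Splitting walks at their last visit to $k$ gives

$$
R_{il}=R_{ik}L,\qquad R_{jl}=R_{jk}L+R^{(k)}_{jl},
$$

where $L$ is the weight of the walks from $k$ to $l$ that never return to $k$. Hence $R_{ik}R_{jl}-R_{il}R_{jk}=R_{ik}R^{(k)}_{jl}$. If $i>k$, split the walks issued from $j$ at their first visit to $i$. The same minor is then found to equal $R_{ik}R^{(i)}_{jl}$. In both cases its coefficients are nonnegative. $\square$

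*Proof of Proposition 2.* (a) Suppose that (II) fails. Then the concentration graph has a cycle $C$ along which the product of the $a_e$ is negative. Choose $C$ as short as possible. It has no chord, because a chord would split it into two shorter cycles, one of which has a negative product.

Set $x_i=0$ outside $C$, so that $z$ is given by the second formula in (7). Note that $\varphi_1(r)/\varphi_0(r)$ has the sign of $r$ and is asymptotic to $r/(2\alpha)$ at $0$.

If $C$ has length at least four, choose two non-adjacent vertices $v,v'$ on it. At $x_v=x_{v'}=0$, with the other coordinates on $C$ positive, $\partial^2\ln z/\partial x_v\partial x_{v'}$ is a positive multiple of $\prod_{e\in C}a_e<0$. If $C$ is a triangle $\{u,v,v'\}$, the same derivative equals

$$
a_{vv'}^2/\alpha+2a_{uv}a_{vv'}a_{v'u}\,x_u/\alpha^2,
$$

which is negative for large $x_u$. In either case, (I) fails.

(b) Every series-parallel graph on at least three vertices is a spanning subgraph of a 2-connected series-parallel graph [4]. By continuity, one may thus assume that $\alpha>1/2$, that $G$ is 2-connected or a single edge, and that $J_e>0$ on all its edges.

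Such a graph is a two-terminal series-parallel network whose terminals are the ends of any prescribed edge, here $e'$; see [5]. In other words, it is built from single edges by joining networks in series or in parallel.

Attach a function $g$ to each network in this construction. Take $g(s)=\exp\{J_e(2s-1)\}$ for a single edge $e$, the product for a parallel connection, and the convolution for a series connection. By Lemma 1, each $g$ belongs to $\mathcal U$ and is an entire $\mathcal A$-valued function of $J$.

For an integer $2\alpha\ge3$, the Funk–Hecke formula shows that $g\{(1+\sigma\cdot\sigma')/2\}$ is the conditional expectation of the exponential in (4), given the terminal spins $\sigma,\sigma'$. By the rationality principle, the function $g$ attached to $G$ therefore satisfies $Z=\hat g(0)$ for all $\alpha>1/2$. Since $e'$ joins the terminals, one also has $\partial_{e'}g=(2s-1)g=P_1g$, so that $\partial_{e'}Z=\hat g(1)$.

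For each network of the construction that contains $e$, put

$$
W(s,t)=\partial_eg(s)\,g(t)-g(s)\,\partial_eg(t).
$$

Then $W\in\mathcal C$, by induction along the construction:

- For the edge $e$ alone, $W=2(s-t)g(s)g(t)$. As $s-t\in\mathcal C$, Lemma 2 applies.
- A parallel connection with a network having function $h$ multiplies $W$ by $h(s)h(t)$, and Lemma 2 applies again.
- A series connection with such a network multiplies $\hat W(k,l)$ by $\hat h(k)\hat h(l)$. This factor is nonnegative because $\hat h(k)=\sum_nh_n(B^n)_{k0}$.

For the whole graph, it follows that

$$
Z^2\,\partial_e\partial_{e'}\ln Z=\hat g(0)\,\partial_e\hat g(1)-\hat g(1)\,\partial_e\hat g(0)=\hat W(1,0)\ge0 .
$$

This proves (3). $\square$

## 4 Conditions (III) and (IV) are equivalent for α ≤ 1

The second result shows that the bound $\alpha\ge1/2$ in Proposition 2(b) is sharp, and that the restriction on the graph cannot be dropped for $1/2<\alpha<1$.

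**Proposition 3.** *Let $0<\alpha\le1$ and let $G$ be connected. Then Conditions (III) and (IV) are equivalent. Explicitly, (III) holds if and only if one of the following is true:*

1. *$\alpha\in(0,1/2)$ and $G$ is a tree;*
2. *$\alpha\in(1/2,1)$ and $G$ is series-parallel;*
3. *$\alpha\in\{1/2,1\}$.*

*Proof.* By Proposition 1, it suffices to prove the explicit statement.

*Sufficiency.* On a tree, (7) writes $z$ as a product of power series in the variables $x_ix_j$ with nonnegative coefficients. Each factor is log-convex in $\ln x_i+\ln x_j$, and hence $\mathrm{MTP}_2$. This settles case 1. Case 2 follows from Proposition 2, because subdivisions of series-parallel graphs are series-parallel. In case 3, inequality (3) holds on every graph [8].

To disprove (III) in the remaining cases, it is enough to find a nonnegative matrix $A$, supported on a subdivision of $G$, for which $z$ is not $\mathrm{MTP}_2$ on $[0,\infty)^d$. The violation then persists when the missing edges are given small positive weights. Moreover, $bI-A$ is positive definite for large $b$, so it can serve as $\Sigma^{-1}$.

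*Necessity for $0<\alpha<1/2$.* If $G$ is not a tree, some subdivision contains a cycle of length $n\ge4$. Put $a_e=1/2$ on this cycle and $a_e=0$ elsewhere. Choose two vertices $v,v'$ of the cycle that are not neighbors on it. Let $\boldsymbol x$ and $\boldsymbol y$ be obtained from $(r,\dots,r)$ by setting coordinate $v$, respectively $v'$, to zero. By (7), the $\mathrm{MTP}_2$ inequality at $\boldsymbol x,\boldsymbol y$ reads

$$
\sum_{k\ge0}\omega_k\{I_{k+\lambda}(r)/I_\lambda(r)\}^n\ge1. \tag{12}
$$

As $r\to\infty$, each Bessel ratio tends to $1$. For $k\ge1$, the ratio is at most $I_\alpha(r)/I_\lambda(r)$. Furthermore, $\omega_k=O(k^{2\alpha-2})$ is summable, and its generating function gives $\sum_k\omega_k=0$. By dominated convergence, the left-hand side of (12) tends to $0$. Thus (12) fails for large $r$.

*Necessity for $1/2<\alpha<1$.* Suppose that $G$ contains a subdivision of $K_4$, with branch vertices $1,2,3,4$. Given a large integer $m$, subdivide further so that the four *sides* $12,23,34,41$ are paths with $m$ edges each, and the *diagonals* $13,24$ contain interior vertices $v,v'$, respectively.

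Fix $\tau>0$. Put $a_e=m/\tau$ on the sides, $a_e=1/2$ on the diagonals, and $a_e=0$ elsewhere. Set $x_i=1$ for $i\notin\{v,v'\}$. With $\Lambda_k=\varphi_k(2m/\tau)^m$, define

$$
\begin{aligned}
S_0&=\sum_{k\ge0}\omega_k\Lambda_k^4,\qquad\qquad S_1=2\sum_{k\ge0}\omega_kp_k\Lambda_k^2\Lambda_{k+1}^2,\\
S_2&=4\sum_{k\ge1}\omega_kp_kq_k\Lambda_{k-1}\Lambda_k^2\Lambda_{k+1}+2\sum_{k\ge0}\omega_kp_k(q_{k+1}-q_k)\Lambda_k^2\Lambda_{k+1}^2 .
\end{aligned} \tag{13}
$$

The claim is that, at $x_v=x_{v'}=0$,

$$
z^2\,\frac{\partial^2\ln z}{\partial x_v\partial x_{v'}}=\frac{S_0S_2-S_1^2}{4\alpha^2}\prod_e\varphi_0(J_e)\varphi_1(J_e), \tag{14}
$$

where the product runs over the edges of the diagonals that do not meet $v$ or $v'$. Both sides are power series in the edge weights with coefficients rational in $\alpha$. It therefore suffices to prove (14) for integers $N=2\alpha\ge3$.

Integrating out the interior spins of the first diagonal in (4) gives the factor

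$$
\Big\{\prod_e\varphi_0(J_e)\Big\}\{1+c\,x_v\,\sigma_1\cdot\sigma_3+O(x_v^2)\},
$$

where the product runs over that diagonal. Here $2\alpha c$ is the product of $\varphi_1(J_e)/\varphi_0(J_e)$ over its edges that do not meet $v$. The second diagonal gives a similar factor. It remains to identify $S_0$, $S_1$ and $S_2$ with the integrals of $1$, of $\sigma_1\cdot\sigma_3$ and of $(\sigma_1\cdot\sigma_3)(\sigma_2\cdot\sigma_4)$ against the weight of the four sides.

Let $\Pi_k$ be the projection onto the harmonics of degree $k$, let $\Lambda=\sum_k\Lambda_k\Pi_k$, and let $M_i$ be multiplication by the $i$th coordinate on the sphere. The three integrals are

$$
\mathrm{tr}(\Lambda^4),\qquad\sum_i\mathrm{tr}(\Lambda^2M_i\Lambda^2M_i),\qquad\sum_{i,j}\mathrm{tr}(\Lambda M_i\Lambda M_j\Lambda M_i\Lambda M_j).
$$

Write $M_i=Q_i+Q_i^*$, where $Q_i$ raises the degree by one. The $Q_i$ commute because the $M_i$ do. By (6), the operator $\sum_iQ_i^*Q_i$ equals $p_k$ in degree $k$. This identifies the first two integrals with $S_0$ and $S_1$.

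The third integral is a sum over closed walks $(k_0,k_1,k_2,k_3)$ with steps $\pm1$. The coefficient of $\Lambda_{k_0}\Lambda_{k_1}\Lambda_{k_2}\Lambda_{k_3}$ is

$$
\sum_{i,j}\mathrm{tr}(\Pi_{k_0}M_i\Pi_{k_1}M_j\Pi_{k_2}M_i\Pi_{k_3}M_j),
$$

which is invariant under cyclic shifts of the walk. Since the $Q_i$ commute, the walk $(k-1,k,k+1,k)$ has coefficient $\omega_{k-1}p_{k-1}p_k=\omega_kp_kq_k$. Since $\sum_jM_jM_iM_j=M_i$, the coefficients of the walks starting with $(k,k+1)$ add up to $\omega_kp_k$. The walk $(k,k+1,k,k+1)$ therefore has coefficient

$$
\omega_kp_k(1-p_{k+1}-q_k)=\omega_kp_k(q_{k+1}-q_k).
$$

The two types of walk have four and two cyclic shifts, respectively. This gives $S_2$ and proves (14).

Now return to $1/2<\alpha<1$ and let $m\to\infty$. The large-argument expansion of the Bessel functions gives

$$
\Lambda_k/\Lambda_0\longrightarrow\exp\{-\tau k(k+2\lambda)/4\}.
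$$

One has $0<\Lambda_1\le\Lambda_0$. In addition, $I_{\nu-1}(r)-I_{\nu+1}(r)=2\nu I_\nu(r)/r\ge2\nu I_{\nu+1}(r)/r$ for $\nu>0$, so that

$$
\Lambda_{k+2}/\Lambda_k\le\{1+\tau(k+\alpha)/m\}^{-m}\le\{1+\tau(k+\alpha)\}^{-1}.
$$

Dominated convergence thus applies to the sums (13) divided by $\Lambda_0^4$. By Lemma A.1,

$$
\lim_{m\to\infty}\frac{S_0S_2-S_1^2}{S_0^2}=\frac{(\alpha-1/2)(\alpha-1)}{48}\,\tau^3+o(\tau^3)\qquad\text{as }\tau\downarrow0 .
$$

Choosing first $\tau$ small and then $m$ large makes (14) negative. Hence $z$ is not $\mathrm{MTP}_2$. $\square$

## 5 Discussion

For $0<\alpha\le1$, Proposition 3 shows that total positivity of gamma laws and complete monotonicity of $T_G^{-\alpha}$ are governed by the same graphs and the same exceptional shapes. In particular, with at most two degrees of freedom, infinite divisibility implies $\mathrm{MTP}_2$ in every dimension if and only if the number of degrees of freedom is an integer.

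Proposition 2 places no upper bound on $\alpha$. It also applies to models with latent variables, because $\mathrm{MTP}_2$ is inherited by marginals [11]. Suppose that $\alpha\ge1/2$ and that $\Sigma$ is a principal submatrix of a covariance matrix satisfying (II) with a series-parallel concentration graph. Then $\Gamma(\alpha,\Sigma)$ is $\mathrm{MTP}_2$, and the Simes inequality holds for the marginal $p$-values by Sarkar's theorem [17]. By the composition formula of [11], the product moments $M(\boldsymbol u)=\mathrm E(X_1^{u_1}\cdots X_d^{u_d})$ also satisfy

$$
M(\boldsymbol u\vee\boldsymbol v)\,M(\boldsymbol u\wedge\boldsymbol v)\ge M(\boldsymbol u)\,M(\boldsymbol v),\qquad \boldsymbol u,\boldsymbol v\in(-\alpha,\infty)^d .
$$

This paper does not decide whether (II) implies (I) when $\alpha>1$ and the graph contains a subdivision of $K_4$. The obstruction found in Section 4 changes sign at $\alpha=1$, which is consistent with an affirmative answer. For integers $2\alpha\ge3$, such an answer would follow from the second Griffiths inequality on arbitrary graphs.

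## Appendix: Technical lemma

The following expansion was used in the proof of Proposition 3.

**Lemma A.1.** *Let $1/2<\alpha<1$, and define $S_0,S_1,S_2$ by (13) with $\Lambda_k=\exp\{-\tau k(k+2\lambda)/4\}$. Then, as $\tau\downarrow0$,*

$$
S_2/S_0-(S_1/S_0)^2=\beta\lambda\,\tau^3/48+o(\tau^3).
$$

*Proof.* Put $\kappa=k+\lambda$, which is never zero, and $y=\tau\kappa^2$. Let $\langle\cdot\rangle$ denote the average over $k\ge0$ with weights proportional to $\omega_k\Lambda_k^4$, that is, to $\omega_ke^{-y}$. The number $\omega_k$ is asymptotic to a positive multiple of $k^{2\beta-1}$. Comparison with gamma integrals therefore shows that $\langle y^j\rangle\to(\beta)_j$ and that $\langle y^je^{\sqrt y}\rangle$ stays bounded as $\tau\downarrow0$. Since $|\tau\kappa|=\sqrt{\tau y}$, this bound controls all the Taylor remainders below.

One has

$$
p_k=\frac{\kappa+\lambda}{2\kappa},\qquad q_k=\frac{\kappa-\lambda}{2\kappa},\qquad q_{k+1}-q_k=\frac\lambda{2\kappa}-\frac\lambda{2(\kappa+1)},\qquad \Lambda_{k\pm1}^2=\Lambda_k^2e^{\mp\tau\kappa-\tau/2}.
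$$

Substitute these into (13) and shift indices using $\omega_kp_k=\omega_{k+1}q_{k+1}$ and $q_0=0$. This gives

$$
\begin{aligned}
e^{\tau/2}\frac{S_1}{S_0}&=\Big\langle\cosh\tau\kappa-\lambda\,\frac{\sinh\tau\kappa}{\kappa}\Big\rangle\\
&=1+\tau\Big\langle\frac y2-\lambda\Big\rangle+\tau^2\Big\langle\frac{y^2}{24}-\frac{\lambda y}6\Big\rangle+\tau^3\Big\langle\frac{y^3}{720}-\frac{\lambda y^2}{120}\Big\rangle+O(\tau^4),\\[1mm]
e^{\tau/2}\frac{S_2}{S_0}&=\Big\langle1-\lambda\,\frac{\sinh\tau\kappa}{\kappa}+\lambda^2\,\frac{\cosh\tau\kappa-1}{\kappa^2}\Big\rangle\\
&=1-\lambda\tau+\tau^2\Big\langle\frac{\lambda^2}2-\frac{\lambda y}6\Big\rangle+\tau^3\Big\langle\frac{\lambda^2y}{24}-\frac{\lambda y^2}{120}\Big\rangle+O(\tau^4).
\end{aligned} \tag{A.1}
$$

The same shift of indices shows that, for every polynomial $F$,

$$
\big\langle p_kF(\kappa+1/2)e^{-\tau\kappa}-q_kF(\kappa-1/2)e^{\tau\kappa}\big\rangle=0 .
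$$

The choices $F(u)=u$ and $F(u)=u(u^2-1/4)$ give

$$
\begin{gathered}
\big\langle\beta\cosh\tau\kappa-\{\kappa+\lambda/(2\kappa)\}\sinh\tau\kappa\big\rangle=0,\\
\big\langle\{(\beta+1)\kappa^2+\lambda/2\}\cosh\tau\kappa-\{\kappa^3+(\beta+\lambda/2)\kappa\}\sinh\tau\kappa\big\rangle=0 .
\end{gathered}
$$

Expanding these two identities, one obtains

$$
\begin{aligned}
\langle y\rangle&=\beta+\tau\Big\langle\frac{\beta y}2-\frac{y^2}6-\frac\lambda2\Big\rangle+\tau^2\Big\langle\frac{\beta y^2}{24}-\frac{y^3}{120}-\frac{\lambda y}{12}\Big\rangle+O(\tau^3),\\
\langle y^2\rangle&=(\beta+1)\langle y\rangle+\tau\Big\langle\frac{(\beta+1)y^2}2-\frac{y^3}6-\Big(\beta+\frac\lambda2\Big)y+\frac\lambda2\Big\rangle+O(\tau^2).
\end{aligned}
$$

Recall that $\lambda=\beta-1/2$, and set $\eta=\lambda(\lambda-1)/3$. Starting from $\langle y^j\rangle=(\beta)_j+o(1)$, successive substitution gives

$$
\langle y\rangle=\beta+\eta\tau+\tfrac4{15}\beta\eta\,\tau^2+o(\tau^2),\qquad\langle y^2\rangle=\beta(\beta+1)+2\beta\eta\,\tau+o(\tau).
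$$

Inserting these values in (A.1), one finds

$$
\begin{aligned}
\frac{S_1}{S_0}&=1-\frac\beta2\tau+\frac{\beta(\beta+1)}{24}\tau^2+\frac{\beta(7\beta^2-19\beta+4)}{720}\tau^3+o(\tau^3),\\
\frac{S_2}{S_0}&=1-\beta\tau+\frac{\beta(4\beta+1)}{12}\tau^2-\frac{\beta(32\beta^2+106\beta-1)}{1440}\tau^3+o(\tau^3).
\end{aligned}
$$

The square of the first expansion agrees with the second through order $\tau^2$, and its coefficient of $\tau^3$ is $-\beta(32\beta^2+136\beta-16)/1440$. The difference is therefore $\beta(30\beta-15)\tau^3/1440+o(\tau^3)=\beta\lambda\tau^3/48+o(\tau^3)$. $\square$
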